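# Barren Plateaus Predicted by the Dynamical Lie Algebra Can Take Doubly Exponential Depth to Appear

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lie algebraic theory of barren plateaus gives the loss variance of a parametrized quantum circuit once the circuit is deep enough. We determine how deep that can be. We consider $n$-qubit circuits with dynamical Lie algebra $\mathfrak{su}(2^n)$ and independent uniform angles, whose generators are projectors with rational entries of bounded denominator. In the worst case, the required depth lies between $2^{\Omega(4^n)}$ and $2^{O(n4^n)}$. Its logarithm is therefore the dimension of the Lie algebra, up to a factor $O(n)$. Locality hardly helps. For every $\epsilon>0$ and large $n$, we construct a one-dimensional circuit with gates of constant range, a product input and a one-qubit observable, for which the theory predicts variance $1/(2^n+1)$. Its true variance is at least $1/8$ at every depth up to $2^{4^{(1-\epsilon)n}}$.

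## I. Introduction

A variational quantum algorithm adjusts the angles of a circuit to minimize an expectation value. It has a barren plateau (BP) when this loss has exponentially small variance over the angles [1]. Ragone et al. [2] and Fontana et al. [3], proving a conjecture of Ref. [4], expressed such variances through the dynamical Lie algebra (DLA) of the circuit. Their formulas have made the DLA a standard diagnostic, and a circuit with DLA $\mathfrak{su}(2^n)$ is expected to become untrainable as layers are added.

The formulas apply once the circuit approximates a 2-design over its Lie group. Theorems 2 and 3 of Ref. [2] bound the necessary depth through a norm of the single-layer moment operator, which is evaluated there in one example. Convergence is known to be fast for Haar-random two-qubit gates [5,6], and for rotations drawn from an orthogonal basis of a polynomial-dimensional DLA [3]. This leaves open whether a useful depth bound follows from natural hypotheses, such as having local generators with no small couplings.

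The negative results that we know are much weaker than ours. The DLA prediction can fail for shallow circuits [7], and convergence needs assumptions on how the angles are sampled [8]. Constrained chains can thermalize exponentially slowly [9]. The closest work is by Burgarth, Borggaard and Zimborás [10]. They bound control times from below by the inverse distance to an uncontrollable system, and obtain a bound $\Omega(d^2)$ for a $d$-level chain. For $d=2^n$ this is again a single exponential.

Here we show that the depth can be doubly exponential in $n$, and we nearly determine its logarithm for controllable circuits with projector generators of bounded denominator. The quantity that sets the limiting variance, $\dim\mathfrak g$, also sets the logarithm of the worst-case time needed to reach it. To our knowledge, no superexponential lower bound was known for such circuits.

## II. Results

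### A. Loss function and dynamical Lie algebra

Let $\mathcal H=(\mathbb C^2)^{\otimes n}$ and $d=2^n$, with $n\ge2$. We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, and $\|\cdot\|$ for the operator norm. Given distinct orthogonal projectors $P_1,\dots,P_K$, the circuit of depth $L$ and its loss are

$$
U(\boldsymbol\theta)=\prod_{l=1}^{L}e^{i\theta_{l,K}P_K}\cdots e^{i\theta_{l,1}P_1},\qquad 
\ell_{\boldsymbol\theta}(\rho,O)=\operatorname{Tr}[U(\boldsymbol\theta)\rho\,U(\boldsymbol\theta)^\dagger O].
$$

Here $\rho$ is a state and $O$ is Hermitian with $|O|^2\le d$. Up to phases, these are the gates generated by Hermitian involutions, such as Pauli strings and swaps. The angles are independent and uniform in $[0,2\pi)$, and $\operatorname{Var}_L$ denotes the resulting variance of the loss.

The generators have *range* $r$ if each acts on at most $r$ consecutive qubits of a line. They have *denominator* $q$ if every $qP_k$ has entries in $\mathbb Z[i]$. Some condition of this kind is necessary, since two nearly parallel rotation axes make even one qubit mix arbitrarily slowly.

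The DLA $\mathfrak g$ is the Lie algebra generated by the traceless parts

$$
x_k=i\big(P_k-\operatorname{Tr}[P_k]\,\mathbb 1/d\big).
$$

The circuit is *controllable* if $\mathfrak g=\mathfrak{su}(d)$. In that case Theorem 1 of Ref. [2] gives the deep-circuit variance

$$
\operatorname{Var}_G=\frac{(\operatorname{Tr}[O^2]-\operatorname{Tr}[O]^2/d)\,(\operatorname{Tr}[\rho^2]-1/d)}{d^2-1}. \tag{1}
$$

For a pure state and a nonidentity Pauli observable, this equals $1/(d+1)$.

### B. Main results

**Theorem 1.** There are absolute constants $c$ and $r_0$ with the following property. For all $n\ge r\ge r_0$, there is a controllable circuit with $O(nr)$ generators of range $r$ and denominator $60$, and a qubit $s$, such that for $\rho=|0\rangle\langle0|^{\otimes n}$, $O=Z_s$ and every depth

$$
1\le L\le 2^{\,4^{(1-c/r)n}},
$$

the following hold.

(a) For all values of the angles, the output state of qubit $s$ has a Bloch vector of length at least $3/4$.

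(b) $\operatorname{Var}_L\ge1/8$, whereas $\operatorname{Var}_G=1/(2^n+1)$.

Part (a) involves no randomness. These gates are local and universal, yet they need doubly exponential depth to prepare one Bell pair on $s$ and a neighbor.

The base $4$ in the exponent is optimal. To state this, let $\mathcal A_L$ be the difference between the map $X\mapsto\mathbb E\,[U^{\otimes2}XU^{\dagger\otimes2}]$ at depth $L$ and its Haar counterpart. We regard it as an operator on Hilbert–Schmidt space.

**Theorem 2.** There is an absolute constant $C$ such that every controllable circuit with projector generators of denominator $q$, local or not, satisfies

$$
\|\mathcal A_L\|\le e^{-L/L_0},\qquad |\operatorname{Var}_L-\operatorname{Var}_G|\le3d^2e^{-L/L_0},\qquad L_0=(qd)^{Cd^2},
$$

for all $L\ge1$, $\rho$ and $O$.

Combining Theorem 2 with the case $r=n$ of Theorem 1 gives the worst-case depth.

**Corollary 1.** Fix $q\ge60$. Let $L_*(n)$ be the least depth from which $|\operatorname{Var}_L-\operatorname{Var}_G|\le4^{-n}$ holds for all $\rho$, all $O$, and all controllable circuits with projector generators of denominator at most $q$. Then

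$$
\Omega(\dim\mathfrak g)\le\log L_*(n)\le O(\dim\mathfrak g\,\log\dim\mathfrak g).
$$

The same construction also produces a long-lived BP where the DLA predicts none.

**Corollary 2.** Fix $a\ge1$. For large $n$ there are a circuit of denominator $60$ acting on $O(\log n)$ of $n$ qubits, a pure input state, and a one-qubit Pauli observable $O\in i\mathfrak g$ with the following properties. The DLA is simple of dimension $O(n^a)$, and the deep-circuit variance is $\Omega(n^{-a/2})$. Yet $|\ell_{\boldsymbol\theta}-1|\le8\cdot4^{-n^a}$ for all angles and all $L\le2^{n^a}$.

### C. Sources of slow convergence

The example combines three mechanisms.

(i) *A small eigenvalue.* We view a register of qubits as a ring of $4T$ sites, with $T$ exponential in $n$. One quarter is a dimerized wire [11], whose edge mode has energy $2^{-\Omega(T)}$.

(ii) *A power of that eigenvalue.* The rest of the ring is a comb. There, a mode is damped at every site by a factor proportional to its own energy. Its amplitude on the far side is therefore $2^{-\Omega(T^2)}$. Raising an exponentially small number to a large power is also the idea behind Mignotte's polynomials with close roots, which Abrams et al. used to construct integer matrices with small eigenvalue gaps [12].

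(iii) *Control that must be triggered.* Arbitrary local gates are available next to a raised flag qubit, as in kinetically constrained models [13]. Every state can eventually raise a flag, and the DLA is full. The edge mode, however, can do so only through its far tail.

## III. Discussion

Theorem 1 is consistent with Eq. (1), but it limits the convergence theorems that accompany that formula. Assuming constant range, bounded denominators and full controllability does not yield a polynomial depth bound, or even an exponential one. To conclude that a circuit of feasible depth has a BP, one needs information beyond the DLA and these properties.

Theorem 2 shows that nothing substantially worse occurs in this class. An integrality argument applied directly to the $d^4$-dimensional moment operator gives only $\log L_*=O(n16^n)$. The improvement to $O(n4^n)$ comes from showing that slow convergence forces the generators to lie near a proper subalgebra.

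Our example is engineered, and its large variance does not make it a useful algorithm. Its range is a large constant, and we do not know whether nearest-neighbor two-qubit generators can behave in the same way. We also leave open the factor $n$ in Corollary 1, and the optimal exponent for generators with more than two eigenvalues.

## IV. Methods

### A. A nearly invariant subspace

We start from a pair of projectors of the type used in Szegedy's quantum walks [14]. Let $T=2^m$. The *register* has an orthonormal basis $e_j,f_j,u_j,w_j$, indexed by sites $j\in\mathbb Z_{4T}$. With $I=\{0,\dots,T-1\}$, set

$$
\begin{aligned}
\alpha_j&=e_j+f_j, & \beta_j&=3f_{j-1}+e_j && (j\in I),\\
\alpha_j&=e_j+f_j+u_j, & \beta_j&=f_{j-1}+e_j+w_j && (j\notin I).
\end{aligned}
$$

Define four projectors by their ranges:

- $A$: the span of all $\alpha_j$, and of the $w_j$ with $j\notin I$.
- $B$: the span of all $\beta_j$, and of the $u_j$ with $j\notin I$.
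- $\Delta_0$: the span of the $u_j$ and $w_j$ with $j\in I$.
- $\Delta_1$: the span of all basis vectors at sites $2T,\dots,3T-1$.

In each case the spanning vectors have disjoint supports. Let $\phi=(f_{-1}-u_{-1})/\sqrt2$.

**Lemma 1.** For large $T$:

(a) No nonzero subspace is both invariant under $A,B$ and annihilated by $\Delta_0,\Delta_1$.

(b) There is a subspace $S$, invariant under $A,B$ and annihilated by $\Delta_0$, whose projector satisfies $\|\Delta_1\Pi_S\|\le2^{-T^2/2}$ and $|\Pi_S\phi|\ge0.94$.

### B. The circuit

Store $j$ in two top bits and $m$ low bits. Store the letter $e,f,u,w$ in two further qubits, with $f$ and $u$ differing in one bit. Let $W$ send $f_j$ to $f_{j+1}$ and fix the other basis vectors. Then $A$, $B'=WBW^\dagger$, $\Delta_0$ and $\Delta_1$ act only on the top bits and the letter. We implement $W$ locally with a Feynman–Kitaev clock [15].

Arrange cells $0,\dots,M$ in a ring. Cell $0$ holds the top bits, the letter and the qubit $s$. Cells $1,\dots,M$ hold the low bits in increasing order of significance, between $1$ and $p$ per cell. Each of these cells also holds a carry qubit $c_i$. Write $c_0$ for the condition that the letter is $f$. Define $\tau=2M+1$ permutation gates $V_1,\dots,V_\tau$ as follows.

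1. For $i=1,\dots,M$, flip $c_i$ if $c_{i-1}$ and all low bits of cell $i$ equal $1$.
2. Add $c_M$ to the top bits, modulo $4$.
3. For $i=M,\dots,1$, in one gate, repeat gate $i$ and then add $c_{i-1}$ cyclically to the low bits of cell $i$.

If the carries start at zero, then $V_\tau\cdots V_1$ applies $W$ and returns them to zero.

Add a clock qubit $t$ for each gate $V_t$. Place clock qubits $i$ and $2M+2-i$ in cell $i$, for $1\le i\le M$, and clock qubit $M+1$ in cell $0$. The *legal* clock states are $|t\rangle=|1^t0^{\tau-t}\rangle$ for $0\le t\le\tau$. Let $C_t$ project onto clock qubit $t-1$ being $1$ and clock qubit $t+1$ being $0$, omitting conditions on nonexistent qubits. Finally, add one flag qubit to each cell, and let $N_i$ project onto flag $i$ being $1$.

A layer consists of the following projectors. Subscripts on kets and bras refer to clock qubits.

- **Clock generators.** These are $|0\rangle\langle0|_1$, $\;|0\rangle\langle0|_1A$, $\;|1\rangle\langle1|_\tau B'$, and
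$$
G_t=\tfrac12C_t\big(\mathbb 1+|1\rangle\langle0|_tV_t+|0\rangle\langle1|_tV_t^\dagger\big),\qquad1\le t\le\tau .
$$
- **Detector generators.** These are $\Delta\otimes|+\rangle\langle+|$, where the second factor acts on the flag of a cell touched by $\Delta$. The *detector* $\Delta$ runs over
$$
|01\rangle\langle01|_{t,t+1},\qquad|0\rangle\langle0|_i\,|1\rangle\langle1|_{c_i},\qquad|0\rangle\langle0|_1\Delta_0,\qquad|0\rangle\langle0|_1\Delta_1 .
$$
We call the generator containing $\Delta_1$ the *leak*.
- **Flag generators.** These are $N_i(\mathbb 1+\sigma)/2$. Here $\sigma$ is any Pauli string of weight $0$, $1$ or $2$ on cells $i$ and $i+1$ that avoids flag $i$.
- **Signal generators.** The layer ends with $(\mathbb 1+X_s)/2$ and then $(\mathbb 1+Y_s)/2$.

The input $\psi_0$ has the register in the state $\phi$ and all other qubits in $|0\rangle$.

### C. Approximate subalgebras and the spectral gap

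For the upper bound, consider any controllable circuit with projector generators of denominator $q$. Put $\mathfrak g=\mathfrak{su}(d)$ and $\Lambda=qd$. All implied constants are absolute.

**Lemma 2.** Every proper subalgebra $\mathfrak h\subset\mathfrak g$ satisfies $\max_k\operatorname{dist}(x_k,\mathfrak h)\ge\Lambda^{-O(d^2)}$.

A slowly decaying mode yields only an approximate subalgebra, which we must round to an exact one. Let $\mathfrak k\subseteq\mathfrak g$ be a linear subspace with projector $\Pi_{\mathfrak k}$ and orthonormal basis $\{b_i\}$. Its *defect* $\eta(\mathfrak k)$ and its *Casimir operator* on $\mathfrak g$ are given by

$$
\eta(\mathfrak k)^2=\sum_{i,j}\big|(\mathbb 1-\Pi_{\mathfrak k})[b_i,b_j]\big|^2,\qquad\mathcal C_{\mathfrak k}=-\sum_i(\operatorname{ad}b_i)^2 .
$$

**Lemma 3.** There is an absolute constant $C_0$ with the following property. Suppose that $0<\omega\le1$, $\mathcal C_{\mathfrak k}\ge\omega$ and $\eta(\mathfrak k)\le(\omega/d)^{C_0}$. Then some subalgebra $\mathfrak h$ with $\dim\mathfrak h=\dim\mathfrak k$ satisfies

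$$
\operatorname{dist}(x,\mathfrak h)\le2\omega^{-1/2}\,\big|[\operatorname{ad}x,\Pi_{\mathfrak k}]\big|\qquad\text{for all }x\in\mathfrak g .
$$

The proof makes quantitative the Casimir argument behind Whitehead's lemmas [16]. Deducing expansion from distance to subgroups is a familiar strategy in a fixed Lie group [17]. Here we need the losses in Lemma 3 to be polynomial in $d$.

For an operator $X$ on $\mathcal H^{\otimes2}$, write $\pi(x)X=[x\otimes\mathbb 1+\mathbb 1\otimes x,X]$.

**Proposition 1.** If $|X|=1$ and $X$ is orthogonal to the $\mathfrak g$-invariant operators, then $\max_k|\pi(x_k)X|\ge\Lambda^{-O(d^2)}$.

# Supplemental Information

Auxiliary notation is local to each section.

## 1. Proof of Lemma 1

Let $H=A+B-\mathbb 1$.

**Part (a).** A nonzero subspace with the stated properties contains an eigenvector $v$ of $H$, say $Hv=\lambda v$. Put $a_j=\langle\alpha_j,v\rangle/|\alpha_j|^2$ and $b_j=\langle\beta_j,v\rangle/|\beta_j|^2$. Let $\kappa_j=3$ for $j\in I$ and $\kappa_j=1$ otherwise. The coordinates of $v$ satisfy

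$$
(1+\lambda)v(e_j)=a_j+b_j,\qquad(1+\lambda)v(f_j)=a_j+\kappa_{j+1}b_{j+1}. \tag{2}
$$

For $j\notin I$ we also have $\lambda v(u_j)=a_j$ and $\lambda v(w_j)=b_j$. For $j\in I$ we have $v(u_j)=v(w_j)=0$, since $\Delta_0v=0$.

Suppose that $\lambda\ne0$ and that $v$ vanishes at site $j-1$. Then $a_{j-1}=0$, and (2) gives $b_j=0$. Hence $v(w_j)=0$, and the definition of $b_j$ gives $v(e_j)=0$. Now (2) gives $a_j=0$. Hence $v(u_j)=0$, and the definition of $a_j$ gives $v(f_j)=0$. So $v$ vanishes at site $j$. Since $\Delta_1v=0$, induction around the ring gives $v=0$.

Suppose instead that $\lambda=0$. Then $a_j=b_j=0$ outside $I$. For $j\in I$, substitute (2) into $2a_j=v(e_j)+v(f_j)$ and $10b_j=3v(f_{j-1})+v(e_j)$. This gives

$$
b_j=-\kappa_{j+1}b_{j+1},\qquad a_j=-3a_{j-1}.
$$

As $b_T=a_{-1}=0$, all $a_j$ and $b_j$ vanish. By (2), so do all $v(e_j)$ and $v(f_j)$. The definitions of $a_j$ and $b_j$ then give $v=0$. Both cases are contradictory.

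**Part (b).** Let $S$ be the spectral subspace of $H$ for $[-2^{-T},2^{-T}]$. We have $AH^2=ABA=H^2A$, and similarly for $B$, so $S$ is invariant under $A$ and $B$. It is annihilated by $\Delta_0$, because $H=-\mathbb 1$ on the range of $\Delta_0$.

For the overlap, consider

$$
g=-3u_{-1}+\sum_{j\in I}(-1/3)^j\beta_j .
$$

This vector lies in the range of $B$, and it is orthogonal to every spanning vector of $A$ except $\alpha_{T-1}$. Thus $|Hg|=|Ag|=3^{1-T}/\sqrt2$, which implies $|g-\Pi_Sg|\le3(2/3)^T$. Also $|g|^2\le9+10\cdot\frac98=\frac{81}4$ and $\langle\phi,g\rangle=3\sqrt2$. For large $T$ we obtain

$$
|\Pi_S\phi|\ge\tfrac29\big(3\sqrt2-3(2/3)^T\big)\ge0.94 .
$$

For the tail, note that $Hu_j=\alpha_j/3$ and $Hw_j=\beta_j/3$ when $j\notin I$. Whenever the sites involved lie outside $I$, it follows that

$$
\begin{aligned}
e_j&=H(u_j+w_j-e_j), & f_j&=H(u_j+w_{j+1}-f_j),\\
u_j&=3Hu_j-e_j-f_j, & w_j&=3Hw_j-f_{j-1}-e_j .
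\end{aligned}
$$

So for $T+1\le j\le4T-2$, each basis vector at site $j$ has the form $Hz$. Here $z$ is supported on sites $j-1,j,j+1$, and its coefficients have absolute sum at most $9$.

Let $\mu_j\le1$ be the largest value of $|\Pi_Sv|$ over the four basis vectors $v$ at site $j$. Since $\|\Pi_SH\|\le2^{-T}$,

$$
\mu_j\le9\cdot2^{-T}\max(\mu_{j-1},\mu_j,\mu_{j+1})\qquad(T+1\le j\le4T-2).
$$

For $2T\le j<3T$ this can be iterated $T$ times. Hence $\|\Delta_1\Pi_S\|\le\sqrt{4T}\,(9\cdot2^{-T})^T\le2^{-T^2/2}$ for large $T$. ∎

## 2. Proof of Theorem 1

**Size and denominators.** The circuit has $m+4M+7$ qubits, with at most $p+4$ per cell when $p\ge3$. Every generator acts within three consecutive cells of the ring. Listing the cells in the order $0,1,M,2,M-1,\dots$ gives range at most $5(p+4)$ on a line.

Choose $p=\lfloor r/5\rfloor-4$, $M=\lceil n/p\rceil$ and $m=n-4M-7$. Then $m=n-O(n/r)$. For large $r_0$, we have $M\le m\le Mp$, and $T$ is large enough for Lemma 1. For a suitable $c$,

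$$
T^2/4\ge4^{(1-c/r)n}.
$$

The generators have denominator $30$. Some $X$ gates and one Hadamard gate on the register take $\psi_0$ to $|0\rangle^{\otimes n}$. Conjugating by these gates gives denominator $60$ and preserves the range. We may therefore work with the input $\psi_0$.

**The clock frame.** On legal clock states, identify $|t\rangle\otimes V_t\cdots V_1\xi$ with $|t\rangle\otimes\xi$. In this frame $G_t$ acts only on the clock, as the projector onto $(|t-1\rangle+|t\rangle)/\sqrt2$. Together with $|0\rangle\langle0|$, these projectors generate the full matrix algebra on $\mathbb C^{\tau+1}$. When $\xi$ has zero carries, the other two clock generators act as $|0\rangle\langle0|\otimes A$ and $|\tau\rangle\langle\tau|\otimes B$.

**Controllability.** Let $\mathfrak l$ be the Lie algebra generated by the $iP_k$. It suffices to prove $\mathfrak l\supseteq\mathfrak{su}(d)$. Put $N=\prod_iN_i$, and let $\mathcal D$ be the Hilbert space of the non-flag qubits.

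*Step 1: $\mathfrak l$ contains $N\otimes\mathfrak{su}(\mathcal D)$.* The algebra $\mathfrak l$ contains $\sqrt{-1}\,N_i\sigma$ for each Pauli string $\sigma$ of weight $1$ or $2$ on the non-flag qubits of cells $i,i+1$. These strings generate $\mathfrak{su}(\mathcal D)$, and $N_iN=N$. Therefore $\{z\in\mathfrak{su}(\mathcal D):N\otimes z\in\mathfrak l\}$ is an ideal.

To see that this ideal is nonzero, choose a non-flag qubit $\nu_i$ in each cell. Set $\sigma_i=Z_{\nu_i}X_{\nu_{i+1}}$ for $i<M$, and $\sigma_M=Z_{\nu_M}$. Each $\sigma_i$ anticommutes with $\sigma_{i-1}$ and commutes with all earlier strings. The nested commutator of $N_0\sigma_0,\dots,N_M\sigma_M$ is thus a nonzero multiple of $N\sigma_M\cdots\sigma_0$. Simplicity of $\mathfrak{su}(\mathcal D)$ proves the claim.

*Step 2: a subspace $\mathcal W\supseteq\operatorname{ran}N$ invariant under all generators equals $\mathcal H$.* The span of the flag generators contains $N_i$ times the flip of flag $i+1$. These moves connect each nonzero flag pattern to the all-ones pattern. Hence every vector in the invariant subspace $\mathcal W^\perp$ has all flags equal to zero.

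For $\psi\in\mathcal W^\perp$, the vector $(\Delta\otimes|+\rangle\langle+|)\psi$ must also have zero flags. So $\Delta\psi=0$ for every detector $\Delta$. In particular, $\psi$ is supported on legal clock states.

Invariance under the clock and signal generators now gives $\mathcal W^\perp=\mathbb C^2_s\otimes\mathbb C^{\tau+1}\otimes\mathcal K$ in the clock frame. Applying the detectors at $t=0$ shows that $\mathcal K$ has zero carries and is annihilated by $\Delta_0$ and $\Delta_1$. It is also invariant under $A$ and $B$. By Lemma 1(a), $\mathcal K=0$.

*Step 3: enlargement.* Choose a maximal subspace $F\supseteq\operatorname{ran}N$ with $\mathfrak{su}(F)\subseteq\mathfrak l$, and suppose that $F\ne\mathcal H$. By Step 2, some generator has a nonzero block in $\operatorname{Hom}(F^\perp,F)$.

As an $\mathfrak{su}(F)$-module, $\mathfrak{gl}(\mathcal H)$ consists of copies of the trivial module, the adjoint module, $F$ and $F^*$. These are inequivalent because $\dim F\ge3$. The isotypic component of type $F$ is $\operatorname{Hom}(F^\perp,F)$, so the submodule $\mathfrak l_{\mathbb C}$ meets it nontrivially.

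Consequently there is a unit vector $w\perp F$ such that $\mathfrak l_{\mathbb C}$ contains $|f\rangle\langle w|$ for all $f\in F$. It contains their adjoints too. These operators generate $\mathfrak{sl}(F\oplus\mathbb Cw)$, contradicting maximality. The circuit is controllable.

**Part (a).** Let $\widehat S=\mathbb C^2_s\otimes\mathbb C^{\tau+1}\otimes S$ in the clock frame, with zero carries and flags. The generators act on it as follows.

- The clock generators preserve $\widehat S$ and act trivially on $s$.
- The signal generators preserve $\widehat S$ and act only on $s$.
- The leak has norm at most $\delta=2^{-T^2/2}$ on $\widehat S$.
- All other generators vanish on $\widehat S$.

Let $\widehat\psi$ be the normalized projection of $\psi_0$ onto $\widehat S$. It has $s$ in the state $|0\rangle$, and $\langle\widehat\psi,\psi_0\rangle\ge0.94$. Let $U'$ be the circuit $U$ with its $L$ leak gates deleted. Under $U'$, the vector $\widehat\psi$ stays in $\widehat S$ after every gate, and it ends as a product $\chi_s\otimes\xi$.

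A telescoping sum gives $|(U-U')\widehat\psi|\le2L\delta$. For $L\le2^{T^2/4}$ and large $T$, it follows that

$$
|\langle\chi_s\otimes\xi,\,U\psi_0\rangle|\ge0.94-2L\delta\ge\sqrt{7/8}.
$$

The reduced state of $s$ therefore has an eigenvalue of at least $7/8$. Its Bloch vector has length at least $3/4$.

**Part (b).** Condition on all angles except the last two, and let $v$ be the Bloch vector of $s$ before those two gates. Part (a) gives $|v|\ge3/4$. The two gates are independent uniform rotations about the $x$ and $y$ axes. The conditional mean of the loss is zero, and its conditional second moment is

$$
\tfrac12v_x^2+\tfrac14(v_y^2+v_z^2)\ge\tfrac9{64}>\tfrac18 .\qquad∎
$$

## 3. Proof of Corollary 2

Use the construction on $n'=\lceil\frac a2\log_2n+c\rceil$ qubits with $r=n'$, and leave the other qubits idle in $|0\rangle$. Then $T^2/4\ge n^a$ and $\mathfrak g\cong\mathfrak{su}(2^{n'})$. Take the input $\widehat\psi$, and let $O$ be $Z$ on one flag.

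Equation (1), applied to the active qubits, gives the limiting variance $1/(2^{n'}+1)=\Omega(n^{-a/2})$. All flags of $U'\widehat\psi$ are zero. For $L\le2^{n^a}$ we therefore have

$$
0\le1-\ell_{\boldsymbol\theta}\le2(2L\delta)^2\le8\cdot4^{-n^a}.\qquad∎
$$

## 4. Proof of Lemma 2

By discarding generators, we may assume that the $x_k$ are linearly independent, so there are fewer than $d^2$ of them. Each has $\|x_k\|\le1$, and $\Lambda x_k$ has entries in $\mathbb Z[i]$.

Let $M_k$ be either $\operatorname{ad}x_k$ on $\mathfrak{gl}(\mathcal H)$ or $x_k\otimes\mathbb 1+\mathbb 1\otimes x_k$ on $\mathcal H^{\otimes2}$. The $d^2\times d^2$ matrix $\Lambda^2\sum_kM_k^\dagger M_k$ is positive semidefinite and has an integer characteristic polynomial. Its nonzero eigenvalues thus have product at least $1$. Each is at most $4\Lambda^2d^2$, so the smallest is at least $\Lambda^{-O(d^2)}$.

By controllability, the kernel consists of the scalars in the first case. It is zero in the second case, as $d\ge4$. For all traceless $Y$ and all $v\in\mathcal H^{\otimes2}$, we obtain

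$$
\max_k|[x_k,Y]|\ge\Lambda^{-O(d^2)}|Y|,\qquad\max_k|(x_k\otimes\mathbb 1+\mathbb 1\otimes x_k)v|\ge\Lambda^{-O(d^2)}|v|. \tag{3}
$$

Let $\epsilon=\max_k\operatorname{dist}(x_k,\mathfrak h)$. We may assume $30\epsilon<\Lambda^{-2}$. If $\mathfrak h$ commutes with a nonzero traceless matrix, or annihilates a nonzero vector of $\mathcal H^{\otimes2}$, then (3) proves the lemma. Otherwise $\mathcal H$ is an irreducible $\mathfrak h$-module that is not self-dual. The center of $\mathfrak h$ is then scalar and traceless, so $\mathfrak h$ is semisimple.

*Case 1: $\mathfrak h$ is not simple.* There is a unitary factorization $\mathcal H=\mathcal H_1\otimes\mathcal H_2$, with both dimensions at least $2$, in which every element of $\mathfrak h$ has the form $i(R\otimes\mathbb 1+\mathbb 1\otimes R')$. Here $R$ and $R'$ are traceless and Hermitian.

Take the element nearest to $x_k$, and let $w,w'$ be the diameters of the spectra of $R,R'$. The spectrum of $R\otimes\mathbb 1+\mathbb 1\otimes R'$ contains three numbers with consecutive differences $w$ and $w'$. Each lies within $\epsilon$ of one of the two eigenvalues of $-ix_k$. Hence $\min(w,w')\le2\epsilon$. It follows that $x_k$ is within $3\epsilon$, in operator norm, of an operator on a single factor. Assign $x_k$ to that factor.

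If $x_k$ and $x_l$ are assigned to different factors, then $\|[x_k,x_l]\|\le30\epsilon<\Lambda^{-2}$. This commutator has entries in $\Lambda^{-2}\mathbb Z[i]$, so it vanishes. The two classes of generators therefore generate commuting ideals of $\mathfrak g$. Since $\mathfrak g$ is simple, one class is empty. A nonzero traceless $Y$ on the corresponding factor has $|[x_k,Y]|\le6\epsilon|Y|$ for all $k$, and (3) applies.

*Case 2: $\mathfrak h$ is simple.* We first show that $p=\dim\mathfrak h$ is $O(d)$. This is immediate for bounded rank, which covers the exceptional algebras. For classical $\mathfrak h$ we use a standard consequence of Weyl's dimension formula [16]: every nontrivial irreducible module, other than the defining module and its dual, has dimension $\Omega(\dim\mathfrak h)$. The defining modules of $\mathfrak{so}$ and $\mathfrak{sp}$ are self-dual. That of $\mathfrak{su}$, or its dual, would give $\mathfrak h=\mathfrak g$. So $p=O(d)$.

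The span of the nested commutators of the $x_k$ of length at most $t$ grows strictly with $t$ until it equals $\mathfrak g$. Hence there are linearly independent nested commutators $z_0,\dots,z_p$ of length at most $p+1$. By integrality, their Gram determinant is at least $\Lambda^{-2(p+1)^2}$.

Each $z_i$ has norm at most $\Lambda^{O(p)}$. Replacing the $x_k$ by their projections onto $\mathfrak h$ shows that $\operatorname{dist}(z_i,\mathfrak h)\le\Lambda^{O(p)}\epsilon$. The span of the $z_i$ contains a unit vector orthogonal to $\mathfrak h$. The matrix with columns $z_i$ thus has a singular value of at most $\Lambda^{O(p)}\epsilon$, and its Gram determinant is at most $\Lambda^{O(p^2)}\epsilon^2$. Comparing the two bounds gives $\epsilon\ge\Lambda^{-O(d^2)}$. ∎

## 5. Proof of Lemma 3

For a symmetric operator $M$ on $\mathfrak g$, define the symmetric operator $\mathcal C(M)$ by $\langle z,\mathcal C(M)z\rangle=-\operatorname{Tr}[M(\operatorname{ad}z)^2]$. This map is linear and equivariant, and

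$$
\mathcal C(\Pi_{\mathfrak k})=\mathcal C_{\mathfrak k},\qquad\|\mathcal C(M)\|\le4d\,|M|,\qquad[\operatorname{ad}x,\mathcal C(M)]=\mathcal C([\operatorname{ad}x,M]). \tag{4}
$$

The inequality uses $\|\operatorname{ad}z\|\le2|z|$.

**Finding a subalgebra.** Among subspaces of dimension $\dim\mathfrak k$, let $\mathfrak h$ minimize

$$
\eta(\mathfrak h)+\frac{\omega}{24d}\,|\Pi_{\mathfrak h}-\Pi_{\mathfrak k}|. \tag{5}
$$

A minimizer exists by compactness. Comparison with $\mathfrak k$ gives $\eta:=\eta(\mathfrak h)\le\eta(\mathfrak k)$. For large $C_0$ it also gives $|\Pi_{\mathfrak h}-\Pi_{\mathfrak k}|\le\omega/(8d)$. By (4), $\mathcal C_{\mathfrak h}\ge\omega/2$. We claim that $\eta=0$.

Suppose that $\eta>0$, and put $\Pi=\Pi_{\mathfrak h}$ and $Q=\mathbb 1-\Pi$. For $x,y\in\mathfrak h$ and $z\perp\mathfrak h$, write

$$
\{x,y\}=\Pi[x,y],\qquad F(x,y)=Q[x,y],\qquad x\cdot z=Q[x,z].
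$$

Let $\{b_i\}$ be an orthonormal basis of $\mathfrak h$. Since $\langle[b_i,z],b_j\rangle=-\langle z,F(b_i,b_j)\rangle$,

$$
\sum_i|\Pi[b_i,z]|^2\le\eta^2|z|^2. \tag{6}
$$

Apply $Q$ to the Jacobi identity. For $b,x,y\in\mathfrak h$ and $z\perp\mathfrak h$, this gives the two relations below, the second with the help of (6):

$$
b\cdot F(x,y)=x\cdot F(b,y)-y\cdot F(b,x)-F(\{x,b\},y)+F(\{y,b\},x)-F(b,\{x,y\}), \tag{7}
$$

$$
x\cdot(y\cdot z)=y\cdot(x\cdot z)+\{x,y\}\cdot z+O(\eta|x||y||z|). \tag{8}
$$

Define $\varphi:\mathfrak h\to\mathfrak h^\perp$ by $\varphi(y)=\sum_ib_i\cdot F(b_i,y)$, and extend it by zero on $\mathfrak h^\perp$. Then $|\varphi|\le2d\eta$. Consider the subspaces $\mathfrak h_t=e^{t(\varphi-\varphi^{\mathsf T})}\mathfrak h$. At $t=0$ their projector moves with speed $\sqrt2|\varphi|\le3d\eta$, and

$$
\frac12\frac{\mathrm d}{\mathrm dt}\eta(\mathfrak h_t)^2=\sum_{i,j}\langle F(b_i,b_j),F'(b_i,b_j)\rangle,
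$$

where $F'(x,y)=x\cdot\varphi(y)-y\cdot\varphi(x)-\varphi(\{x,y\})$.

The map $b\mapsto\{x,b\}$ is skew-symmetric on $\mathfrak h$. Therefore

$$
\sum_i\{x,b_i\}\cdot F(b_i,y)=-\sum_ib_i\cdot F(\{x,b_i\},y).
$$

Together with (8), this shows that for unit vectors $x,y$,

$$
x\cdot\varphi(y)=\sum_ib_i\cdot\big(x\cdot F(b_i,y)-F(\{x,b_i\},y)\big)+O(d^2\eta^2).
$$

Use the same formula for $y\cdot\varphi(x)$, and then apply (7). The result is

$$
F'(x,y)=\sum_ib_i\cdot\big(b_i\cdot F(x,y)\big)+O(d^2\eta^2).
$$

For $z\perp\mathfrak h$, the bound $\mathcal C_{\mathfrak h}\ge\omega/2$ and (6) give

$$
\Big\langle z,\sum_ib_i\cdot(b_i\cdot z)\Big\rangle=-\sum_i|Q[b_i,z]|^2\le-(\omega/2-\eta^2)|z|^2 .
$$

For large $C_0$ we conclude that, at $t=0$,

$$
\frac12\frac{\mathrm d}{\mathrm dt}\eta(\mathfrak h_t)^2\le-(\omega/2-\eta^2)\eta^2+O(d^4\eta^3)\le-\omega\eta^2/4 .
$$

The first term of (5) thus decreases at rate at least $\omega\eta/4$. The second increases at rate at most $\omega\eta/8$. This contradicts minimality, so $\mathfrak h$ is a subalgebra.

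**The distance bound.** Replace $\mathfrak h$ by an $SU(d)$-conjugate that minimizes $|\Xi|$, where $\Xi=\Pi_{\mathfrak k}-\Pi_{\mathfrak h}$. We still have $\mathcal C_{\mathfrak h}\ge\omega/2$ and $|\Xi|\le\omega/(8d)\le\sqrt\omega/8$.

Write $x*M=[\operatorname{ad}x,M]$. This is a representation of $\mathfrak g$ by skew-symmetric maps, with $|x*M|\le4|x||M|$. Minimality gives $\Xi\perp\mathfrak g*\Pi_{\mathfrak h}$.

Decompose $x=y+z$ with $y\in\mathfrak h$ and $z\perp\mathfrak h$. Since $y*\Pi_{\mathfrak h}=0$,

$$
x*\Pi_{\mathfrak k}=z*\Pi_{\mathfrak h}+y*\Xi+z*\Xi .
$$

The first two terms are orthogonal, because $\langle y*\Xi,z*\Pi_{\mathfrak h}\rangle=-\langle\Xi,[y,z]*\Pi_{\mathfrak h}\rangle=0$. Since $[z,\mathfrak h]\perp\mathfrak h$, we also have $|z*\Pi_{\mathfrak h}|^2=2\langle z,\mathcal C_{\mathfrak h}z\rangle\ge\omega|z|^2$. Hence

$$
|x*\Pi_{\mathfrak k}|\ge(\sqrt\omega-4|\Xi|)\,|z|\ge\tfrac12\sqrt\omega\,\operatorname{dist}(x,\mathfrak h).\qquad∎
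$$

## 6. Proof of Proposition 1

We use an elementary fact. Let $R$ be the spectral projector of a symmetric operator $M$ below a spectral gap of width $g$. Comparing entries in an eigenbasis gives, for every operator $a$,

$$
|[a,R]|\le|[a,M]|/g. \tag{9}
$$

Put $\gamma=\max_k|\pi(x_k)X|$ and $D=d^2-1$. Each $\pi(x)$ is skew-adjoint, with $\|\pi(x)\|\le4|x|$.

**An approximate stabilizer.** Define $\Gamma\ge0$ on $\mathfrak g$ by $\langle y,\Gamma z\rangle=\operatorname{Re}\langle\pi(y)X,\pi(z)X\rangle$. Its trace is the expectation of the quadratic Casimir element in $X$. That element is at least $1$ on every nontrivial irreducible module, so $\operatorname{Tr}\Gamma\ge1$. Thus $\Gamma^{1/2}$ has an eigenvalue of at least $1/d$.

Set $\omega=1/(16d^3)$ and $\delta=(\omega/d)^{C_0}/(8d^2)$. One of the $D$ disjoint intervals $(\delta^{j+1}/d,\delta^j/d)$, with $0\le j<D$, contains no eigenvalue of $\Gamma^{1/2}$. Call it $(\delta\sigma,\sigma)$, and note that $\sigma\ge d^{-O(d^2)}$.

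Let $\mathfrak k\ne\mathfrak g$ be the sum of the eigenspaces below this interval. Then $\operatorname{dist}(z,\mathfrak k)\le|\pi(z)X|/\sigma$ for all $z$. Unit vectors $y,z\in\mathfrak k$ satisfy $|\pi([y,z])X|\le8\delta\sigma$. Therefore

$$
\eta(\mathfrak k)\le8\delta D\le(\omega/d)^{C_0}.
$$

Expanding the commutators gives

$$
\langle y,[\operatorname{ad}x,\Gamma]z\rangle=\operatorname{Re}\langle\pi(y)\pi(x)X,\pi(z)X\rangle+\operatorname{Re}\langle\pi(y)X,\pi(z)\pi(x)X\rangle .
$$

Hence $\|[\operatorname{ad}x_k,\Gamma]\|\le32\gamma$. The chosen gap of $\Gamma$ has width at least $\sigma^2/2$. With $\epsilon=64d\gamma/\sigma^2$, we obtain from (9) and the distance bound above that

$$
|[\operatorname{ad}x_k,\Pi_{\mathfrak k}]|\le\epsilon,\qquad\operatorname{dist}(x_k,\mathfrak k)\le\epsilon\qquad\text{for all }k. \tag{10}
$$

It suffices to prove $\epsilon\ge\Lambda^{-O(d^2)}$, and we may assume $\epsilon\le1/8$.

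*Case 1: $\mathcal C_{\mathfrak k}\ge\omega$.* By Lemma 3 and (10), all $x_k$ lie within $2\epsilon/\sqrt\omega$ of one proper subalgebra. Lemma 2 gives the claim.

*Case 2: $\mathcal C_{\mathfrak k}$ has an eigenvalue below $\omega$.* Then one of the intervals $[j\omega,(j+1)\omega)$, with $1\le j\le D$, contains no eigenvalue. Let $R\ne0$ be the spectral projector below it. Fix $k$ and put $a=\operatorname{ad}x_k$. Equations (4), (9) and (10) give $|[a,R]|\le4d^2\epsilon/\omega$.

For a unit vector $Y$ in the range of $R$, Cauchy–Schwarz gives

$$
|[\Pi_{\mathfrak k}x_k,Y]|^2\le|x_k|^2\langle Y,\mathcal C_{\mathfrak k}Y\rangle\le dD\omega\le1/16 .
$$

Thus $\|aR\|\le1/4+2\epsilon\le1/2$.

Since $P_k$ is a projector, the skew-symmetric map $a$ has spectrum in $\{0,\pm i\}$. So $|aY|=|a^2Y|$ for every $Y$, and

$$
\|aR\|=\|a^2R\|\le\|aR\|^2+\|(\mathbb 1-R)aR\|\le\tfrac12\|aR\|+4d^2\epsilon/\omega .
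$$

Any unit vector $Y$ in the range of $R$ therefore has $|[x_k,Y]|\le8d^2\epsilon/\omega$ for all $k$. Equation (3) gives the claim. ∎

## 7. Proof of Theorem 2

The spectrum of $\pi(x_k)$ lies in $\{0,\pm i,\pm2i\}$. Averaging over the angle of gate $k$ therefore gives the orthogonal projector $E_k$ onto $\ker\pi(x_k)$. The Haar average is the projector $E$ onto the intersection of these kernels. Hence $\mathcal A_L=(E_K\cdots E_1-E)^L$.

Let $X_0$ be a unit vector with $EX_0=0$, and put $X_k=E_kX_{k-1}$. For every $k$,

$$
1-|X_K|^2=\sum_j|X_j-X_{j-1}|^2\ge\frac{|X_0-X_k|^2}{K}\ge\frac{|\pi(x_k)X_0|^2}{4K}.
$$

The generators are distinct and have denominator $q$, so $K\le(2q+1)^{2d^2}$. Proposition 1 now gives $\|E_K\cdots E_1-E\|\le1-\Lambda^{-O(d^2)}$, which proves the first claim.

The first two moments of the loss differ from their Haar values by $\operatorname{Tr}[\mathcal A_L(\rho^{\otimes2})(O\otimes\mathbb 1)]$ and $\operatorname{Tr}[\mathcal A_L(\rho^{\otimes2})(O\otimes O)]$. Each has modulus at most $d\|\mathcal A_L\|$. Since $|\ell_{\boldsymbol\theta}|\le\sqrt d$,

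$$
|\operatorname{Var}_L-\operatorname{Var}_G|\le(d+2d^{3/2})\|\mathcal A_L\|\le3d^2e^{-L/L_0}.\qquad∎
$$
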